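\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\erf}{\operatorname{erf}}

\title{Optimal schedules for the removal of gypsum crusts from marble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gypsum crust that forms on marble in polluted air has to be kept
thin, but each cleaning accelerates the loss of stone. We ask which
cleaning strategy loses the least marble, given bounds on the crust and
on the frequency of the interventions.

For the sulfation system with variable porosity on a flat wall, and a
tolerated crust at least as thick as the reaction layer, periodic
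removal of a fixed depth is optimal up to an error of order $1/\lambda$.
Here $\lambda$ is the ratio of carbonate to pollutant concentration. For
the sharp-front model it gives exactly the optimal rate of loss,
provided that $\lambda$ exceeds an absolute constant and the period is at
least the diffusion time of the crust. For small $\lambda$, an irregular
schedule can beat every equally spaced one. Under the assumptions of the
exact result, we find the best attainable shape of the sound marble for
a bounded Lipschitz monument in any dimension, up to a layer of
logarithmic width. For convex polytopes this width is bounded in time.
\end{abstract}

\section{Introduction}
Sulfur dioxide turns the surface of marble into gypsum. The resulting
crust darkens and eventually falls off, so restorers do not let it grow
indefinitely. On the other hand, the pollutant must cross the crust to
reach the sound stone, and a thick crust is a protection. A conservation
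plan has to decide when to clean and how much of this protection to
leave in place.

A reaction--diffusion model of the process was introduced in
\cite{ADN04}. Its solvability was studied in \cite{GN05}. In \cite{GN07}
it was shown that, in one dimension, its fast-reaction and large-time
behaviour is that of a one-phase Stefan problem, whose front advances
like $\sqrt t$. Later work includes free boundary models \cite{CFN08},
surface rugosity \cite{BCFGN17} and random pollution levels \cite{AMU24}.

Semplice \cite{Sem10} developed implicit solvers for this model and
motivated them with two questions. The first is to find optimal
strategies of partial removal, since by the square-root law a complete
cleaning restarts the fastest phase of the damage. The second is to
predict what happens to corners and decorations, and to schedule their
conservation. We are not aware of a rigorous treatment of either
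scheduling problem.

If the crust is described by its thickness alone, the best cleaning cycle
is found by elementary calculus, as is done for scale in evaporators
\cite{Eps79}. The differential models have memory: the distribution of
gas and of partly converted stone depends on all earlier cleanings. A
competing strategy may use irregular times and unequal depths, and may
treat different parts of a monument differently.

We compare with all such strategies. Let $\lambda=1/\eps$ be the
stoichiometric ratio of carbonate to pollutant concentration, and let $L$
be the largest crust that is tolerated. We prove the following.
\begin{itemize}
\item For the full model on a flat wall, with $\eps$ small and $L$ at
least the width of the reaction layer, periodic removal of a fixed depth
is optimal up to $O(\eps)$. The relation between depth and period is
explicit, and the error is uniform in the reaction rate
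(Theorem~\ref{th:full}).
\item For the sharp-front model on a flat wall, periodic partial removal
has exactly the optimal rate of loss, and other depths pay a quadratic
penalty (Theorem~\ref{th:exact}). This needs $\lambda\ge\lambda_0$, an
absolute constant, and a period no shorter than the time the gas takes to
diffuse across the crust.
\item Optimality of equal intervals is not a general principle: it fails
in the sharp-front model for small $\lambda$ (Theorem~\ref{th:break}).
\item Under the assumptions of the exact result, the optimal speed $v$ of
the wall governs every bounded Lipschitz monument. One periodic strategy
keeps all the marble deeper than $vt+O(\log t)$, and no strategy with the
same budget keeps any at depth less than $vt-O(\log t)$. For convex
polytopes both errors are $O(1)$, so the rounding of the edges stays
bounded (Theorem~\ref{th:shape}).
\end{itemize}

Several ideas are borrowed. Integrating the concentration in time goes
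back to Duvaut \cite{Duv73}, and first-moment identities are a classical
source of bounds for Stefan problems \cite{Hil87}. Cancelling the
first-order effect of the state by summation is the dissipativity
argument of optimal periodic control; see \cite{MG16}. Our barrier at the
edges follows the principle used for V-shaped and pyramidal travelling
fronts \cite{NT05,Tan07}.

Section~\ref{sec:full} treats the full model, Section~\ref{sec:front} the
sharp-front model, and Section~\ref{sec:shape} general geometries.
Section~\ref{sec:concl} lists what remains open.

\section{Marble sulfation on a flat wall}\label{sec:full}

\subsection{Model and cleaning strategies}
A \emph{strategy} consists of cleaning times $0=t_0<t_1<\dots$, without
finite accumulation point, and depths $d_k\ge0$, $k\ge1$. For
$t_k\le t<t_{k+1}$ the stone occupies $x>a(t)=a_k:=d_1+\dots+d_k$. We
write $N(t)$ for the number of cleanings in $(0,t]$. Throughout the paper
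a cleaning is allowed to cut sound marble, which then counts as lost.

Let $s$ and $c$ be the concentrations of pollutant and carbonate, divided
by their values in the air and in pristine marble. With the width of the
reaction layer as unit of length, the model of \cite{ADN04,Sem10} reads
\begin{equation}\label{eq:model}
\eps(\varphi s)_t=(\varphi s_x)_x-\varphi sc,\qquad c_t=-\varphi sc
\qquad\text{for }x>a(t),
\end{equation}
with $s(a(t),t)=1$, $s(x,0)=0$ and $c(x,0)=1$. The porosity relative to
that of gypsum is $\varphi=1+\alpha c$, where $\alpha>-1$. A cleaning
restricts $s$ and $c$ to the remaining stone.

By a solution we mean a weak solution with $0\le s\le1$ and, between
cleanings, $s\in L^2_tH^1_x\cap C_tL^1_x$. The bound $s\le1$ is the one
given by the maximum principle when $\eps\alpha\le1$. Our estimates hold
for every such solution and do not use uniqueness. In this section $C$
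depends only on $\alpha$.

Define the \emph{exposure} and the sulfur stored beyond $x$ by
\[
w(x,t)=\int_0^t s(x,t')\,dt',\qquad
m(x,t)=\int_x^\infty(1-c+\eps\varphi s)\,dy .
\]
We measure the crust by $m(a(t),t)$, the thickness of a layer of pure
gypsum containing the same sulfur. A strategy is \emph{admissible} if
$m(a(t),t)\le L$ for all $t$. The marble lost is then between $a(t)$ and
$a(t)+L$. We assume $L\ge1$; a fast reaction corresponds to large $L$.

\subsection{The profile of the crust}
The second equation gives $c=\Gamma(w)$, where
$\Gamma'=-(1+\alpha\Gamma)\Gamma$ and $\Gamma(0)=1$. Set
\[
\psi=\frac1{1+\alpha\Gamma},\qquad
H(w)=\Big(2\int_0^w(1-\Gamma)\psi\Big)^{1/2},\qquad
M(w)=\int_0^w\frac{1-\Gamma}{H}.
\]
Then $M'H=1-\Gamma$ and $H'=\psi M'$. The function $\psi$ is monotone and
lies between two positive constants, and $M'(w)$ is comparable to
$(1+w)^{-1/2}$.

The next lemma shows that no strategy can change the profile of the crust
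by more than a relative amount $O(\eps)$.

\begin{lemma}\label{lem:rigid}
There are $\eps_0,C_1>0$, depending only on $\alpha$, such that, if
$\eps\le\eps_0$ and the crust has not exceeded $2L$ up to time $t$, then
in the stone
\begin{equation}\label{eq:rigid}
|m-M(w)|+|w_x+H(w)|\le C_1\eps L .
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi$ also for $\psi(w)=1/\varphi$. By \eqref{eq:model},
$m_t=-\varphi s_x$, and hence
\begin{equation}\label{eq:wx}
w_x=-\int_0^t\psi m_t=-\psi m+\int_0^t m\psi_t .
\end{equation}
Similarly $H(w)=\psi M(w)-\int_0^tM(w)\psi_t$. Thus $e=m-M(w)$ satisfies
\begin{equation}\label{eq:e}
w_x+H(w)=-\psi e+\int_0^te\psi_t,\qquad
e_x=M'(w)\Big(\psi e-\int_0^te\psi_t\Big)-\eps\varphi s .
\end{equation}
Let $\omega\le t$ be the supremum of $w$ in the stone up to time $t$. The
function $e$ is bounded, and $M'(w)\psi$ has a positive lower bound.
Integrating the second equation from $x=\infty$ gives
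\[
|e(x,t)|\le\sup_{y\ge x}\Big(\varphi\int_0^t|e\psi_t|\Big)(y)
+C\eps(1+\omega)^{1/2},
\]
and the same holds at earlier times.

If $\alpha\ge0$, then $\varphi\int_0^t|\psi_t|\le\alpha/(1+\alpha)<1$,
and the first term can be absorbed. If $\alpha<0$, then $\psi_t\le0$, so
$w_x\le0$ by \eqref{eq:wx}. In this case
$\bar e(r)=\sup\{|e|:w\le r\}$ satisfies
\[
\bar e(r)\le\int_0^r\bar e\,|\psi'|+C\eps(1+\omega)^{1/2},
\]
and Gronwall's lemma applies. In both cases
$|e|\le C\eps(1+\omega)^{1/2}$.

It follows that $M(\omega)\le2L+C\eps(1+\omega)^{1/2}$. For small $\eps$
this forces $(1+\omega)^{1/2}\le CL$. Now \eqref{eq:rigid} follows from
the first equation in \eqref{eq:e}.
\end{proof}

\subsection{Depth and period}
Let $P_L$ solve $P_L'=-H(P_L)$ with $M(P_L(0))=L$, and put
\[
F_L(d)=P_L(0)-P_L(d).
\]
Since $F_L'=H(P_L)$, this function is increasing and strictly concave.

\begin{theorem}\label{th:full}
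Let $\alpha>-1$ and $L\ge1$. There are $\eps_0$ and $C$, depending only on
$\alpha$, such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] For every admissible strategy and every $t$ with $N=N(t)\ge1$,
\[
t\le N F_L\big(a(t)/N\big)+C\eps L\,a(t)+CL^2 .
\]
\item[(ii)] If $0<\tau\le F_L(d)-C\eps Ld$, then removing the depth $d$ at
the times $\tau,2\tau,\dots$ is admissible.
\end{enumerate}
\end{theorem}

Since $M(P_L(y))\ge L-y$, we have $F_L(d)\ge Ld/C$ for $d\le L$. So no
strategy with mean depth $d\le L$ can, in the long run, space its
cleanings more widely than the periodic one, except by a factor
$1+O(\eps)$.

\begin{proof}
We have $(M(P_L))'=-(1-\Gamma(P_L))$. For $L'\le L''$ the difference
$M(P_{L''})-M(P_{L'})$ is therefore nonnegative and nonincreasing. As
$H'=\psi M'$, this gives
\begin{equation}\label{eq:FL}
0\le F_{L''}(d)-F_{L'}(d)\le C(L''-L')\,d .
\end{equation}
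At a time when Lemma~\ref{lem:rigid} applies, let $L'=M(w(a,t))$. Since
$H$ is increasing, comparison for ordinary differential equations yields
\begin{equation}\label{eq:shadow}
|w(a+y,t)-P_{L'}(y)|\le C_1\eps Ly\qquad(y\ge0).
\end{equation}

The exposure of the surface grows at unit rate between cleanings. Hence
$t$ is the sum of its present value and of its drops at the cleanings. In
case (i), $L'\le L+C_1\eps L$. The present value is thus at most $CL^2$,
and by \eqref{eq:FL} and \eqref{eq:shadow} the $k$th drop is at most
$F_L(d_k)+C\eps Ld_k$. Jensen's inequality proves (i).

For (ii), put $L_1=L-C_1\eps L$ and $\omega_1=P_{L_1}(0)$. By
\eqref{eq:FL} we can choose $C$ so that
$\tau\le F_{L_1}(d)-C_1\eps Ld$. In particular $\tau\le\omega_1$. Suppose
that the crust has not yet exceeded $2L$. If the surface exposure is at
most $\omega_1$ before a cleaning, then by \eqref{eq:shadow} it is at most
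$P_{L_1}(d)+C_1\eps Ld\le\omega_1-\tau$ afterwards. So it never exceeds
$\omega_1$, and \eqref{eq:rigid} gives $m(a,t)\le L$. The crust is
continuous between cleanings and decreases at each of them, so it never
reaches $2L$.
\end{proof}

\section{The sharp-front model}\label{sec:front}

\subsection{Setting}
We now take the one-phase Stefan problem as the model, and formulate it
in $\R^n$ for later use. The unit of length is $L$. The unit of time is
the diffusion time $L^2/D$, where $D$ is the diffusivity of the gas.

A strategy for a monument $\Omega$ consists of times $t_k$ as before and
open sets $\Omega\supset\Omega_0\supset\Omega_1\supset\cdots$. The stone
is $\Omega(t)=\Omega_k$ for $t_k\le t<t_{k+1}$. On each time interval, $s$
is the weak solution of
\[
(s+\lambda\chi)_t=\Delta s\ \text{ in }\Omega(t),\qquad
s=1\ \text{ outside }\Omega(t),
\]
where $\chi$ is the indicator of the crust $\{s>0\}$. Initially
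$s=\chi=0$ in $\Omega_0$. Boundary values are taken in the $H^1$ sense.
One has $0\le s\le1$, and the exposure $w=\int_0^ts$ solves
\[
\min\{w_t-\Delta w+\lambda,\;w\}=0\quad\text{in }\Omega(t).
\]
The sound marble is $K(t)=\{x\in\Omega(t):w(x,t)=0\}$. The strategy is
\emph{admissible} if
\[
\dist(x,K(t))\le1\qquad\text{for all }t\text{ and all }x\in\Omega(t).
\]

We use the standard existence, uniqueness and comparison theory
\cite{Fri68,Duv73,Fri82}, applied between consecutive cleanings.
Comparison is needed in two forms.
\begin{enumerate}
\item[(C1)] The concentration $s$ increases if the stone is made smaller,
or if the initial concentration and crust are made larger. Comparison
with a time shift gives in particular $s_t\ge0$.
\item[(C2)] Suppose that $Z\ge0$ and $Z_t-\Delta Z\ge-\lambda$ in the
stone, and that $Z\ge w$ initially and on $\partial\Omega(t)$. Then
$Z\ge w$. For continuous $Z$, the boundary condition holds if $Z_t\ge1$ on
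$\partial\Omega(t)$.
\end{enumerate}

For a flat wall the crust is an interval $a(t)<x<b(t)$, and
\[
s_t=s_{xx},\qquad s(a,t)=1,\qquad s(b,t)=0,\qquad \lambda b'=-s_x(b,t).
\]
Admissibility means $b-a\le1$, and we normalise $a(0)=0$. Without cleaning
one has Neumann's self-similar solution, with $b=\gamma\sqrt t$ and
\begin{equation}\label{eq:gamma}
\tfrac12\sqrt\pi\,\lambda\,\gamma\,e^{\gamma^2/4}\erf(\gamma/2)=1 .
\end{equation}
By (C1), every strategy satisfies
\begin{equation}\label{eq:neumann}
b(t)\ge a_k+\gamma\sqrt{t-t_k}\qquad(t\ge t_k).
\end{equation}
So the intervals of an admissible strategy cannot exceed
$\tau_{\max}=\gamma^{-2}$, the period of complete removal.

\subsection{Cleaning at the threshold}
The \emph{threshold strategy} with depths $d_k\in[0,1]$ performs its $k$th
cleaning at the time $T_k$ when the thickness reaches $1$. If $d_k=0$,
then $T_{k+1}=T_k$. Let $S_k(z)=s(b-z,T_k-)$, $0\le z\le1$, be the profile
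just before that cleaning. Thus $S_1$ is the Neumann profile, which we
call $S_*$. Put
\[
\kappa=\frac{\lambda}{\lambda+1/2},\qquad
g(S,d)=\int_0^1S(z)\min\{d,1-z\}\,dz .
\]

\begin{lemma}\label{lem:threshold}
Every threshold strategy satisfies $\kappa z\le S_k(z)\le z$ and
\begin{equation}\label{eq:moment}
T_{N+1}=\frac\lambda2+g(S_{N+1},1)
+\sum_{k=1}^N\Big[\lambda\Big(d_k-\frac{d_k^2}2\Big)+g(S_k,d_k)\Big].
\end{equation}
If an admissible strategy has depths $d_k$, then $t\le T_{N(t)+1}$ for the
threshold strategy with depths $\min\{d_k,1\}$.
\end{lemma}

\begin{proof}
In the crust $s_{xx}=s_t\ge0$, so $S_k\le z$. Also $w_{xx}=\lambda+s$, and
$w=w_x=0$ at $b$. Convexity of $s$ gives $-w_x\le\lambda+\frac12$ at the
surface. The bounded caloric function $s+w_x/(\lambda+\frac12)$ is
therefore nonnegative at the surface and zero at the front, so it is
nonnegative. Since $-w_x\ge\lambda(b-x)$, we obtain $S_k\ge\kappa z$.

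At time $T_k$ the exposure at distance $z$ from the front is
$\lambda z^2/2+\int_0^z(z-y)S_k(y)\,dy$. The bracket in \eqref{eq:moment}
is thus the drop of the surface exposure at the $k$th cleaning. This
proves \eqref{eq:moment}.

Given an admissible strategy, keep its levels $a_k$, but make each
cleaning when the thickness reaches $1$. A cut deeper than $1$ leaves a
pristine wall, just like a cut of depth $1$, so the new times are the
$T_k$ of the statement. Suppose that $T_j\ge t_j$ for $j<k$. Up to time
$T_k$ the new stone contains the old one. By (C1), the old front has then
reached $a_{k-1}+1$ at time $T_k$. It is strictly increasing, so
admissibility forces a $k$th cleaning at some $t_k\le T_k$. Induction
completes the proof.
\end{proof}

\begin{remark}\label{rem:explicit}
The lemma gives an explicit answer, with a small error, for every
$\lambda>0$ and every frequency. Let
\[
F(d)=\lambda\Big(d-\frac{d^2}2\Big)+\frac{1-(1-d)^3}6\qquad(0\le d\le1),
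\]
and $F(d)=F(1)$ for $d>1$. The second term is $g(z,d)$ and is at most
$F(d)/(2\lambda+1)$. Hence the bracket in \eqref{eq:moment} lies between
$(1-(2\lambda+1)^{-2})F(d_k)$ and $F(d_k)$. By concavity, every admissible
strategy satisfies
\begin{equation}\label{eq:crude}
t\le NF\big(a(t)/N\big)+F(1)\le(\lambda+1)(a(t)+1),\qquad N=N(t),
\end{equation}
where the first term is $0$ if $N=0$. In the long run, a threshold
strategy with constant depth attains the first bound up to the relative
error $(2\lambda+1)^{-2}$.
\end{remark}

\subsection{One cleaning cycle}
To remove this error we need to know how $S_{k+1}$ depends on $S_k$ and
$d_k$. Let $X$ be the space of functions $u$ such that $u(z)/z$ is
continuous on $[0,1]$, with norm $\|u\|=\sup|u(z)/z|$. Let
\[
\mathcal B=\{S\in X:\kappa z\le S\le z\}.
\]
This convex set has diameter less than $\eps=1/\lambda$. In this
subsection and the next, all constants $C$ are absolute.

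\begin{lemma}\label{lem:cycle}
For all sufficiently small $\eps$ there is a map
$\Phi:\mathcal B\times[2\eps/5,1]\to X\cap C^2[0,1]$ such that
$S_{k+1}=\Phi(S_k,d_k)$ whenever $d_k\ge2\eps/5$.

For each $\bar d\in[4\eps/5,1]$, the map $\Phi(\cdot,\bar d)$ has a fixed
point $\bar S\in\mathcal B$, which depends continuously on $\bar d$. There
are a linear operator $A$ on $X$ and a vector $B\in X$, with
$\|A\|\le\frac12$ and $\|B\|\le C(1-\bar d)$, having the following
property. If $\bar S+u\in\mathcal B$ and $d=\bar d+\delta\in[\bar d/2,1]$,
then $u^+=\Phi(\bar S+u,d)-\bar S$ satisfies
\begin{gather}
\|u^+\|\le\tfrac12\|u\|+C|\delta|,\qquad
\|u^+\|_{C^1}\le C(\|u\|+|\delta|),\label{eq:first}\\
\bar d\,\|u^+-Au-B\delta\|\le C\big(\|u\|_{C^1}^2+\delta^2\big)
\qquad\text{if }u\in C^1.\label{eq:second}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The flow on a fixed interval.} Between cleanings put $\ell=b-a$,
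$d\theta=dt/\ell^2$ and $S(z,\theta)=s(b-\ell z,t)$. With
$q=S_z(0,\theta)$,
\[
S_\theta=S_{zz}-\eps q(1-z)S_z,\qquad(\log\ell)_\theta=\eps q .
\]
The profile $S_*$ is stationary, $q_*=S_*'(0)$ lies in $[\kappa,1]$, and
the derivatives of $S_*$ are bounded uniformly in $\eps\le1$. The
difference $\zeta=S-S_*$ vanishes at $z=0,1$ and solves
\begin{equation}\label{eq:zeta}
\zeta_\theta=\zeta_{zz}
-\eps(1-z)\big[q_*\zeta_z+\zeta_z(0,\theta)(S_*'+\zeta_z)\big].
\end{equation}

Let $E(\theta)$ be the Dirichlet heat semigroup on $(0,1)$. Positivity and
the sine series of $z$ give the first of the estimates
\[
\|E(\theta)\|_{X\to X}\le
\min\Big\{1,\,2\sum_{j\ge1}e^{-j^2\pi^2\theta}\Big\},\qquad
\|\partial_zE(\theta)f\|_\infty\le C\theta^{-1/2}e^{-9\theta}\|f\|_\infty,
\]
and the second is the usual gradient bound. We solve \eqref{eq:zeta} by
Duhamel's formula in the norm
\[
\sup_{\theta>0}e^{8\theta}\big(\|\zeta(\theta)\|
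+\min\{1,\theta\}^{1/2}\|\zeta_z(\theta)\|_\infty\big).
\]
Since $|\zeta_z(0,\theta)|\le\|\zeta(\theta)\|$, the Duhamel term has
Lipschitz constant $O(\eps)$ on bounded sets. For complex data
$\zeta_0\in X$ with $\|\zeta_0\|<3$, the contraction principle gives a
solution that is analytic in $\zeta_0$. In the norm above it differs from
$E(\theta)\zeta_0$ by $O(\eps\|\zeta_0\|)$.

Regard the last term of \eqref{eq:zeta} as a source. The $W^{2,1}_p$
estimates \cite{LSU68} make $\zeta_z$ H\"older continuous up to $z=0,1$
for positive times, and Schauder estimates can then be iterated. Thus
every derivative of $\zeta$ in $(z,\theta)$ is
$O(\|\zeta_0\|e^{-8\theta})$ for $\theta\ge1/4$. Cauchy's inequalities
bound the derivatives in $\zeta_0$ for $\|\zeta_0\|\le2$. In particular
$\partial_{\zeta_0}\zeta(\theta)=E(\theta)+O(\eps)$ on $X$.

\emph{The end of the cycle.} Let $d<1$, $r=1-d$ and
$\Lambda=-\eps^{-1}\log r\ge d/\eps\ge2/5$. Cleaning a profile
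$S\in\mathcal B$ gives
\[
\zeta_0(z)=S(rz)-S_*(z),\qquad
\|\zeta_0\|\le1-\kappa r\le\min\{1,3\eps\Lambda\}.
\]
The thickness returns from $r$ to $1$ at the time $\Theta$ for which
\[
q_*\Theta+\int_0^\Theta\zeta_z(0,\theta)\,d\theta=\Lambda .
\]
The integral is $O(\|\zeta_0\|)$, so every root satisfies
$\Theta=\Lambda(1+O(\eps))\ge1/3$. In this range the left side has
derivative $1+O(\eps)$ in $\Theta$. The root is therefore unique. By the
implicit function theorem, its derivatives in $(\zeta_0,\Lambda)$ of each
fixed positive order are bounded.

Set $\Psi(\zeta_0,\Lambda)=\zeta(\Theta)$. In $C^2[0,1]$, the map $\Psi$
and its first two derivatives are $O(e^{-7\Lambda})$, and
\begin{equation}\label{eq:psiL}
\partial_\Lambda\Psi,\ \partial_\Lambda^2\Psi
=O(\|\zeta_0\|e^{-7\Lambda})=O(\eps\Lambda e^{-7\Lambda}).
\end{equation}
Moreover $\zeta_\theta(\Theta)=O(\eps)$, so
$\partial_{\zeta_0}\Psi=E(\Theta)+O(\eps)$. As
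$\|E(\Theta)\|_{X\to X}<1/10$, this operator has norm at most $1/2$.

Define $\Phi(S,d)=S_*+\Psi(S(r\,\cdot)-S_*,\Lambda)$ and $\Phi(S,1)=S_*$.
Uniqueness for the Stefan problem gives $S_{k+1}=\Phi(S_k,d_k)$. Because
$\|u(r\,\cdot)\|\le\|u\|$, the map $\Phi(\cdot,d)$ is $\frac12$-Lipschitz
into $X$ and $C$-Lipschitz into $C^2$. The profiles of the threshold
strategy with constant depth $\bar d$ lie in $\mathcal B$, and hence
converge to a fixed point $\bar S\in\mathcal B$. It satisfies
$\|\bar S\|_{C^2}\le C$.

\emph{Dependence on the depth.} The first two derivatives of
$\bar S(r\,\cdot)$ in $d$ are bounded in $X$. Also
$\partial_d\Lambda=e^{\eps\Lambda}/\eps$ and
$\partial_d^2\Lambda=e^{2\eps\Lambda}/\eps$. The chain rule and
\eqref{eq:psiL} give
\begin{align*}
\|\partial_d\Phi(\bar S,d)\|_{C^2}&\le Ce^{-6\Lambda},&
\|\partial_d^2\Phi(\bar S,d)\|&\le C\eps^{-1}e^{-6\Lambda},\\
\|\partial_S^2\Phi(S,d)\|&\le C,&
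\|\partial_d\partial_S\Phi(\bar S,d)u\|
&\le C\eps^{-1}e^{-6\Lambda}\|u\|_{C^1}.
\end{align*}
These bounds extend to $d=1$ by continuity. Take
$A=\partial_S\Phi(\bar S,\bar d)$ and $B=\partial_d\Phi(\bar S,\bar d)$.
The bound on $B$ follows from $e^{-6\Lambda}\le r$, and \eqref{eq:first}
is now immediate. For $d\ge\bar d/2$ we have
$\eps^{-1}e^{-6\Lambda}\le\eps^{-1}e^{-3\bar d/\eps}\le1/\bar d$, so
Taylor's formula gives \eqref{eq:second}. Applying \eqref{eq:first} to two
fixed points shows that $\bar S$ is continuous in $\bar d$.
\end{proof}

The fixed point generates a \emph{periodic wave}: a solution that is
cleaned by the depth $\bar d$ whenever its thickness reaches $1$, and that
repeats itself up to translation. Its period is
\begin{equation}\label{eq:period}
\tau=\lambda(\bar d-\bar d^2/2)+g(\bar S,\bar d).
\end{equation}
We define its exposure by $w_{xx}=\lambda+s$ in the crust and $w=w_x=0$ at
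the front. Then $w_t=s$.

\subsection{Exact optimality}

\begin{theorem}\label{th:exact}
There is an absolute constant $\lambda_0$ with the following property. Let
$\lambda\ge\lambda_0$ and $1\le\tau<\tau_{\max}$. Then there is a periodic
wave of period $\tau$ and depth $\bar d\in(0,1)$. Put $v=\bar d/\tau$.
\begin{enumerate}
\item[(i)] Removing the depth $\bar d$ at the times $\tau,2\tau,\dots$ is
admissible, and gives $b(t)\le vt+1$.
\item[(ii)] For every admissible strategy and every $t$ with
$N(t)\le t/\tau$,
\[
b(t)\ge a(t)\ge vt
+\frac18\sum_{k=1}^{N(t)}\big(\min\{d_k,1\}-\bar d\,\big)^2
-\frac2{1-\bar d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The period \eqref{eq:period} is continuous in $\bar d$. It is less than $1$
at $\bar d=1/(\lambda+\frac12)\ge4\eps/5$, and equals $\tau_{\max}$ at
$\bar d=1$. This gives $\bar d$. Part (i) follows from (C1), by comparison
with the periodic wave started just after a cleaning.

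For (ii), consider first a threshold strategy. Put $\delta_k=d_k-\bar d$
and
\[
u_k=S_k-\bar S,\qquad R_k=u_{k+1}-Au_k-B\delta_k .
\]
All sums run over $1\le k\le N$. Call the $k$th cycle \emph{short} if
$d_k<\bar d/2$. For a short cycle
$\|u_{k+1}\|\le\eps\le C|\delta_k|$. Hence
$\|u_{k+1}\|\le\frac12\|u_k\|+C|\delta_k|$ for every $k$, and
\begin{equation}\label{eq:l2}
\sum\|u_k\|^2\le C\Big(1+\sum\delta_k^2\Big).
\end{equation}

Let $k\ge2$. If neither of the cycles $k-1$ and $k$ is short, then
\eqref{eq:first} and \eqref{eq:second} give
\[
\bar d\,\|R_k\|\le C\big(\delta_k^2+\delta_{k-1}^2+\|u_{k-1}\|^2\big).
\]
If one of them is short, the same bound follows from
$\|R_k\|\le C(\eps+|\delta_k|)$ and
$\bar d^2\le4(\delta_k^2+\delta_{k-1}^2)$. Since also $\|R_1\|\le C$,
\begin{equation}\label{eq:l1}
\bar d\sum\|R_k\|\le C\Big(1+\sum\delta_k^2\Big).
\end{equation}

Summing the definition of $R_k$ gives
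\begin{equation}\label{eq:sumu}
\sum u_k=(I-A)^{-1}\Big(B\sum\delta_k+\sum R_k+u_1-u_{N+1}\Big).
\end{equation}
So, to first order, the memory of the gas depends on the strategy only
through the total depth removed. Next,
\[
g(S_k,d_k)=g(\bar S,\bar d)+\delta_k\int_0^{1-\bar d}\bar S
+g(u_k,\bar d)+O\big(\delta_k^2+\|u_k\|^2\big),
\]
and $g(\cdot,\bar d)$ is a linear functional of norm at most $\bar d$.
Define
\[
p=\lambda(1-\bar d)+\int_0^{1-\bar d}\bar S+g\big((I-A)^{-1}B,\bar d\big),
\qquad\mu=\tau-p\bar d .
\]
Then $p=(\lambda+O(1))(1-\bar d)$. Inserting \eqref{eq:period}--\eqref{eq:sumu}
in \eqref{eq:moment}, we obtain
\[
T_{N+1}\le N\tau+p\sum\delta_k-\Big(\frac\lambda2-C\Big)\sum\delta_k^2
+\frac\lambda2+C .
\]
Choose $\lambda_0\ge4C$, and so large that
$\lambda(1-\bar d)/2\le p\le2\lambda$. Taking all $d_k=0$ and letting
$N\to\infty$ shows that $\mu\ge0$.

By Lemma~\ref{lem:threshold}, every admissible strategy therefore
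satisfies
\begin{equation}\label{eq:calib}
t\le\mu N(t)+p\,a(t)
-\frac\lambda4\sum_{k=1}^{N(t)}\big(\min\{d_k,1\}-\bar d\,\big)^2+\lambda .
\end{equation}
If $N(t)\le t/\tau$, then $t-\mu N(t)\ge pvt$. Division by $p$ proves (ii).
\end{proof}

\begin{remark}
Inequality \eqref{eq:calib} does not restrict the number of cleanings. It
shows that the periodic strategy also minimises the long-run total cost
when one cleaning costs as much as a depth $\mu/p$ of marble. As
$\lambda\to\infty$ with $\tau/\tau_{\max}$ fixed,
\[
\bar d\to1-\sqrt{1-\tau/\tau_{\max}},\qquad
\lambda v-\frac1{1-\bar d/2}\to0 .
\]
In this limit, compared with complete removal at the latest admissible
time, cleaning twice as often and taking off $29\%$ of the crust saves
$41\%$ of the marble lost.
\end{remark}

\subsection{When equal intervals are not optimal}
For large $\lambda$, Theorem~\ref{th:exact} covers the period
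$\frac89\tau_{\max}$. For small $\lambda$ its conclusion fails at this
period.

\begin{theorem}\label{th:break}
Let $\lambda>0$ be sufficiently small and $\tau=\frac89\tau_{\max}$. Every
admissible strategy with $t_k=k\tau$ has
$\liminf_{t\to\infty}b(t)/t\ge1/(3\tau)$. There is an admissible strategy
with $N(t)\le t/\tau$ for all $t$ and $\lim_{t\to\infty}b(t)/t<1/(3\tau)$.
\end{theorem}

\begin{proof}
If $t_k=k\tau$, then \eqref{eq:neumann} just before $t_{k+2}$ gives
$1+d_{k+1}\ge\gamma\sqrt{2\tau}=4/3$. This is the first claim.

Let $\sigma_0,\sigma_1,\dots$ repeat the pattern $1,1,-1,-1$. For small
$\eta>0$ define
\[
t_{k+1}-t_k=\gamma^{-2}\big(\tfrac89+\eta\sigma_k\big),\qquad
d_{k+1}=(1+\eta^3)\gamma\sqrt{t_{k+2}-t_k}-1 .
\]
Then $t_k\ge k\tau$, and the mean interval is $\tau$. By strict concavity
of the square root, the mean depth is $\frac13-c\eta^2+O(\eta^3)$ with
$c>0$. We claim that
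\begin{equation}\label{eq:parabolas}
(1+\eta^3)\gamma\sqrt{t_{j+1}-t_k}\le1+a_j-a_k\qquad(j\ge k).
\end{equation}
Put $i=j-k$. For $i=1$ there is equality. For $i\ne1$ and $\eta=0$, the
squared ratio of the two sides is $8(i+1)/(i+3)^2\le24/25$, and $\eta$
changes this ratio by a factor $1+O(\eta)$, uniformly in $i$. Fix $\eta$,
independent of $\lambda$, so small that \eqref{eq:parabolas} holds, that
its left side is at most $\sqrt{i+1}$, that all $d_k\ge1/4$, and that the
mean depth is below $1/3$.

Let $w^\circ$ be the exposure of the Neumann solution with $\lambda/20$ in
place of $\lambda$. By \eqref{eq:gamma}, $\gamma^2\sim4\log(1/\lambda)$ as
$\lambda\to0$. For small $\lambda$, therefore, $w^\circ$ vanishes when
$x\ge(1+\eta^3)\gamma\sqrt t$. For $t_j\le t<t_{j+1}$ and $x\ge a_j$, set
\[
Z(x,t)=\sum_{k\le j}w^\circ(x-a_k,t-t_k).
\]
A term can be nonzero only if $i/4<\sqrt{i+1}$, so at most $20$ terms are
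present. Hence $Z_t-Z_{xx}\ge-\lambda$. At the surface $Z_t\ge1$, so
$w\le Z$ by (C2). By \eqref{eq:parabolas}, $Z=0$ for $x\ge a_j+1$. The
strategy is thus admissible, and its rate of loss is the mean depth
divided by $\tau$.
\end{proof}

\section{Corners and general monuments}\label{sec:shape}
We remain in the sharp-front model. For $r\in\R$ write
\[
\Omega^r=\{x\in\Omega:\dist(x,\partial\Omega)>r\}.
\]
We say that $\Omega$ is \emph{$r_0$-exposed} if every boundary point lies
within distance $1$ of a ball of radius $r_0$ that does not meet $\Omega$.
Every bounded Lipschitz domain has this property for some $r_0>0$.

\begin{theorem}\label{th:shape}
Let $\lambda$, $\tau$ and $v$ be as in Theorem~\ref{th:exact}, and let
$\Omega\subset\R^n$ be bounded and open.
\begin{enumerate}
\item[(i)] There is an admissible strategy with $t_k=k\tau$ such that
\[
K(t)\supset\Omega^{\,vt+C\log(2+t)}\qquad\text{for all }t\ge0 .
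\]
If $\Omega$ is a convex polytope with $J$ faces, $\log(2+t)$ can be
replaced by $\log J$.
\item[(ii)] If $\Omega$ is $r_0$-exposed, every admissible strategy
satisfies
\[
K(t)\subset\Omega^{\,vt-C\log(2+t)}\qquad\text{whenever }N(t)\le t/\tau .
\]
If $\Omega$ is convex, $\log(2+t)$ can be replaced by $1$.
\end{enumerate}
The constants depend only on $n$, $\lambda$, $\tau$ and, in the first part
of (ii), on $r_0$. They do not depend on the size of $\Omega$.
\end{theorem}

Thus a single strategy is optimal, within these errors, at all points of
the monument and at all times.

\subsection{Construction of the strategy}
\begin{proof}[Proof of Theorem~\ref{th:shape}(i)]
Write $d=\bar d$. Let $W(\rho,t)$, for $\rho\le1$ and $0\le t\le\tau$, be
the exposure of the periodic wave during one cycle. The coordinate $\rho$
points towards the air, with the surface at $\rho=1$ and the final position
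of the front at $\rho=0$. Put $W_0=W(\cdot,\tau)$. Then
\[
W_t-W_{\rho\rho}\ge-\lambda,\qquad W(\rho,0)=W_0(\rho-d),\qquad
W(1,t)=W_0(1-d)+t .
\]
Both $W$ and $W_\rho$ lie in $[0,\lambda+1]$ and vanish for $\rho\le0$. The
function $W_0$ is convex, and positive for $\rho>0$.

\emph{A rounded polytope.} Suppose first that $\Omega=\{\min_il_i>0\}$,
where $l_1,\dots,l_J$ are affine functions with unit gradients $\nu_i$. For
a small $\eta>0$ let
\[
f=-\frac1\eta\log\sum_ie^{-\eta l_i},\qquad
\pi_i=\frac{e^{-\eta l_i}}{\sum_je^{-\eta l_j}} .
\]
The function $f$ is concave, and $0\le\min_il_i-f\le\eta^{-1}\log J$. Direct
computation gives
\[
Q:=1-|\nabla f|^2=\tfrac12\sum_{i,j}\pi_i\pi_j|\nu_i-\nu_j|^2,\qquad
-\Delta f=\eta Q .
\]
From $\nabla\pi_i=-\eta\pi_i(\nu_i-\nabla f)$ we get
$|\nabla Q|\le4\eta Q$ and $|\Delta Q|\le C\eta^2Q$, with $C$ independent
of $J$.

Put $R=\eta^{-1/2}$ and
\[
D_k=\{f\ge R+1+kd\},\qquad\rho_k=\dist(\cdot,D_k)-R,\qquad
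\Omega_k=\{\rho_{k+1}<1\},
\]
with $\Omega_k$ empty if $D_{k+1}$ is empty. These are decreasing convex
subsets of $\Omega$. We claim that, where $0\le\rho_{k+1}\le1$,
\begin{equation}\label{eq:geom}
\Delta\rho_{k+1}\le C\sqrt\eta\,Q\quad\text{a.e.},\qquad
\rho_k\le\rho_{k+1}-d-dQ/4 .
\end{equation}

Let $x'$ be the point of $D_{k+1}$ nearest to $x$. The segment from $x'$ to
$x$ has length at most $R+1$. For small $\eta$, therefore, $Q$ stays within
a factor $2$ of $Q(x)$ on it. If $Q(x')\le1/2$, then $\Delta\rho_{k+1}(x)$
is at most the sum of the principal curvatures of $\partial D_{k+1}$ at
$x'$. This sum is at most $\eta Q(x')/|\nabla f(x')|\le3\eta Q(x)$.
Otherwise $Q(x)\ge1/4$, and we use the bound
$\Delta\rho_{k+1}\le(n-1)/R$, valid at distance at least $R$ from a convex
set. This proves the first inequality. Along the segment,
$|\nabla f|\le1-Q(x)/4$. Its point at distance $d(1+Q(x)/4)$ from $x'$
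therefore belongs to $D_k$, which proves the second.

Curvature accelerates the front by an amount of order $\sqrt\eta\,Q$. The
extra recession $dQ/4$ in \eqref{eq:geom} will compensate for it.

\emph{The barrier.} We show by induction that
$w(\cdot,k\tau)\le W_0(\rho_k)$ on $\overline{\Omega_k}$. This is clear
for $k=0$. Let
\[
\vartheta=\frac d4\,\frac{W_0(1-d)}{W_0(1-d)+\tau}>0,\qquad
Z(x,t)=\big(1-\vartheta Q(x)\big)W\big(\rho_{k+1}(x),t-k\tau\big).
\]
By \eqref{eq:geom} and the bounds on $Q$, in
$\Omega_k\times(k\tau,(k+1)\tau)$ we have
\[
Z_t-\Delta Z\ge-\lambda+\big(\vartheta\lambda-C(\lambda+1)\sqrt\eta\big)Q
\ge-\lambda,
\]
once $\eta$ is small in terms of $n$, $\lambda$ and $\tau$.

Convexity gives $W_0(y-\sigma)\le(1-\sigma)W_0(y)$ for $y\le1$ and
$0\le\sigma\le1$. The induction hypothesis and \eqref{eq:geom} thus imply
\[
w(\cdot,k\tau)\le(1-dQ/4)\,W_0(\rho_{k+1}-d)\le Z(\cdot,k\tau).
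\]
On $\partial\Omega_k$, with $t'=t-k\tau\le\tau$, the choice of $\vartheta$
gives
\[
w\le(1-dQ/4)\,W_0(1-d)+t'\le(1-\vartheta Q)\big(W_0(1-d)+t'\big)=Z .
\]
By (C2), $w\le Z$ during the whole cycle. At its end
$Z\le W_0(\rho_{k+1})$, which closes the induction.

During the cycle $K(t)\supset\{\rho_{k+1}\le0\}$, so the strategy is
admissible. Also $K(t)\supset D_{k+1}$, which contains $\Omega^r$ for
$r=vt+R+2+\eta^{-1}\log J$. This proves (i) for polytopes.

\emph{General monuments.} For each $x\in\Omega$ with
$r=\dist(x,\partial\Omega)\ge2$, choose a convex polytope between the balls
$B_{r-1}(x)$ and $B_r(x)$. Taking its normals from a $1/r$-net of the
sphere, we need at most $Cr^n$ faces. Let $\Omega_k$ be the union over $x$
of the sets constructed above for these polytopes. By (C1), the sound
marble of the union contains that of each member, so the union is
admissible. Moreover $x\in K(t)$ if $r-1>vt+C\log(Cr^n)$. This holds when
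$r>vt+C'\log(2+t)$ and $C'$ is large enough.
\end{proof}

\subsection{The unavoidable loss}
\begin{proof}[Proof of Theorem~\ref{th:shape}(ii)]
We may assume that $\Omega(t)$ is not empty.

Let $\Omega$ be convex, and let $\{l>0\}$ be a supporting half-space, with
$|\nabla l|=1$. Put $a_k=\inf_{\Omega_k}l$, and consider the wall strategy
with these levels and the same times. By (C1), its front satisfies
$b(t)\le\inf_{K(t)}l\le a(t)+1$. The wall strategy is thus admissible, and
Theorem~\ref{th:exact} gives $l\ge vt-C$ on $\Omega(t)$. The half-space was
arbitrary, so the convex case follows.

In general, let $B_{r_0}(x_0)$ be a ball that does not meet $\Omega$, and
put $a_k=\dist(x_0,\Omega_k)\ge r_0$. Let $\tilde w(r,t)$ be the exposure of
the radial solution in $r=|x-x_0|>a(t)$. As before, (C1) shows that its
crust has thickness at most $1$. Integrating $\Delta\tilde w=\lambda+s$
from the front gives $|\tilde w_r|\le C$.

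Consider the time interval on which $R\le a<2R$, where $R=2^jr_0$. Cut it
off at time $t$, and let $t'$ be its starting point and $\Delta_j$ its
length. On this interval
\[
\tilde w_t-\tilde w_{rr}\ge-\lambda(1+\eta),\qquad\eta=C/R .
\]
Since $\tilde w_t\ge0$, the function
\[
Z(r,\theta)=\frac{\tilde w\big(r,\,t'+(1+\eta)\theta\big)}{1+\eta}
\]
satisfies $Z_\theta-Z_{rr}\ge-\lambda$, and $Z_\theta=1$ at the surface. By
(C2), the same cleanings, with time compressed by the factor $1+\eta$, are
admissible for a pristine flat wall.

Let $N_j$ be the number of these cleanings and $h_j\le R$ their total
depth. Inequalities \eqref{eq:calib} and \eqref{eq:crude} give
\[
\frac{\Delta_j}{1+\eta}\le\mu N_j+ph_j+\lambda,\qquad
\frac{\eta\,\Delta_j}{1+\eta}\le\eta(\lambda+1)(R+1)\le C .
\]
We add the two and sum over $j$, obtaining
\[
t\le\mu N(t)+p\,a(t)+C\log(2+a(t)).
\]
If $N(t)\le t/\tau$, it follows that $a(t)\ge vt-C\log(2+t)$.

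Finally, given $x\in K(t)$, choose the ball within distance $1$ of a
boundary point nearest to $x$. Then
$\dist(x,\partial\Omega)\ge|x-x_0|-1-r_0\ge a(t)-1-r_0$.
\end{proof}

\begin{remark}
An edge that is never cleaned behaves differently. In an infinite convex
wedge, scaling gives $K(t)=\sqrt t\,K(1)$. Let $w_1$ be the Neumann exposure
belonging to one face. In the part of the wedge where $w_1>0$, the
difference $w-w_1$ is caloric and positive. If $w$ vanished at a point of
the front of $w_1$ inside the wedge, both gradients would vanish there,
contrary to Hopf's lemma. So the line where the two flat fronts would meet
is at distance $c\sqrt t$ from the sound marble, with $c>0$. The rounding
of an untreated edge thus grows without bound. Under the strategy of
Theorem~\ref{th:shape}, the sound marble of a polytope stays between two
sharp-edged parallel polytopes whose faces are a fixed distance apart.
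\end{remark}

\section{Conclusions and future developments}\label{sec:concl}
For a dilute pollutant, the scheduling question of \cite{Sem10} has a
simple answer: clean at equal intervals, and remove only as much as is
needed to stay below the threshold until the next cleaning. On a flat wall
this is optimal up to $O(\eps)$ for the full model with $L\ge1$. For the
sharp-front model with $\lambda\ge\lambda_0$ and $1\le\tau<\tau_{\max}$, it
gives exactly the optimal rate of loss, and the same rate governs every
bounded Lipschitz monument.

We have not computed $\lambda_0$, and we have not proved exact optimality
for periods shorter than the diffusion time. Remark~\ref{rem:explicit}
bounds what can be gained in those cases. It also remains open whether
exact optimality holds at a finite reaction rate, and whether
Theorem~\ref{th:shape} extends to the full model with variable porosity,
for which our comparison arguments are not available. Finally,
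Theorem~\ref{th:break} raises the question of what the optimal schedules
are when $\lambda$ is small.

\end{document}
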